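# The Biggest Violation in Hu's Method for Semi-Infinite Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu's method alternates a step along the objective with one projection onto a nearly most violated constraint. We determine, up to absolute constants, how badly its iterates can violate the constraints when the dimension is unrestricted. Suppose that the constraint normals are unit vectors, a global error bound holds with constant $\tau\ge2$, the starting point is feasible, and step lengths and subproblem errors are at most $\lambda$. The known bound on the violation has order $\tau^2\lambda$. We show that the true worst case has order $\tau^{3/2}\lambda$. If the projection is damped by a factor $\omega\in(0,1]$, it has order $\tau^{1+\omega/2}\lambda/\omega$. With the usual diminishing steps, this worst case recurs infinitely often on one solvable program with countably many constraints. For the undamped method the order drops to $\tau\lambda$ if no two normals form an obtuse angle. With exact subproblem solutions and constant steps, a moving average of the projection steps attains the order $\tau\lambda$ without any condition on angles. No correction built from the normals already found does better.

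**Key words:** Semi-infinite linear programming, error bound, relaxation method, constraint violation.

## 1. Introduction

We consider the semi-infinite linear program

$$\text{(SIP)}\qquad \text{maximize } c^Tx\quad\text{subject to } a(u)^Tx-b(u)\le0\ \text{ for all } u\in U,$$

where $x\in R^n$, $\|c\|=1$, $U$ is an arbitrary index set, and $\|a(u)\|\le1$ for all $u$.

The method of Hu (1996) moves a distance $\lambda_k$ along $c$ and then projects onto a single constraint, as in the relaxation method of Agmon (1954) and Motzkin and Schoenberg (1954). Its iterates are usually infeasible. How large can their violation be, in units of the step length?

The available answer goes through the distance to the feasible region. If this distance is at most $\tau$ times the biggest violation, each projection reduces it by a fraction of order $\tau^{-2}$ (Hu, 1996, Lemma 1). The distance, and with it the violation, therefore stays at order $\tau^2\lambda$. Hutchinson and Alizadeh (2025, Theorem 1) obtain the same order for online gradient descent with Polyak feasibility steps. There it determines how far the constraint must be tightened to keep all iterates feasible.

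For unit normals we prove that the exact order is $\tau^{3/2}\lambda$, and more generally $\tau^{1+\omega/2}\lambda/\omega$ for projections damped by $\omega\in(0,1]$ (Theorems 1 and 4). The best constant damping thus gives the order $\tau\lambda\ln\tau$. The worst case is not just a transient: for the step lengths $(\ln k)^\gamma/k$ used by Hu, it can recur forever while the iterates converge to an optimal solution (Theorem 5). These examples have dimension of order $\tau^2/\omega$. We do not determine the worst case in a fixed dimension.

The factor $\tau^{\omega/2}$ disappears when no two normals form an obtuse angle (Theorem 2). With exact subproblem solutions and constant steps, it can also be removed by averaging the projection steps, and the resulting order $\tau\lambda$ is optimal (Theorem 3 and Example 1). For online convex optimization with globally Lipschitz data, an error bound, and feasibility in every round, this gives regret of order $\tau\sqrt T$. The theorem of Hutchinson and Alizadeh gives $\tau^{3/2}\sqrt T$ with the same feedback.

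Several of our tools come from work on the last iterate of the subgradient method. Moving comparison points were used by Shamir and Zhang (2013) and Zamani and Glineur (2023), and triangular examples by Harvey *et al.* (2019). The closest work is that of Zamani and Glineur (2024), where the exponent $1/4$ appears for Polyak steps without an objective step or an error bound. Lemmas 2 and 3 adapt these ideas. Section 4 uses the heavy ball of Polyak (1964), in the spirit of the averaging of Nesterov and Shikhman (2015). For the constraints $x_i\le0$, with $c\ge0$, constant steps and a start at the origin, Hu's method is the greedy rule for bamboo trimming. In that special case a bound of order $\tau\lambda$ follows from Kuszmaul (2022). All proofs below are self-contained.

## 2. Preliminaries

Write $S$ for the feasible region, assumed nonempty, $d(x)$ for the Euclidean distance from $x$ to $S$, and $t^+=\max\{t,0\}$. The biggest violation at $x$ is

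$$r(x)=\sup\{(a(u)^Tx-b(u))^+:u\in U\}.$$

The function $r$ is convex and 1-Lipschitz, and $r\le d$. We assume Hu's error bound throughout.

CONDITION A. For some $\tau>1$, $d(x)\le\tau r(x)$ on $R^n$.

If $a(u)^Tc\ge1/\tau$ for all $u$, then $x-\tau r(x)c\in S$, so Condition A holds (cf. Hu and Wang, 1989). Rescaling the nonzero normals to unit length can only increase $r$. It therefore preserves Condition A, and a bound on the new violation is also a bound on the old one.

For $0<\omega\le1$ we put

$$M=\tau^2/\omega,\qquad R=\tau^{1+\omega/2}/\omega .$$

The idea of the upper bound is to interpolate between $r$ and $d$. Let $h=4\omega/(2-\omega)$ and $\mu=\omega/h=(2-\omega)/4$. For $j=1,2,\dots$ define

$$E_j(x)=\min_y\big(\|x-y\|^2+jh\,r(y)^2\big)^{1/2}.$$

Each $E_j$ is 1-Lipschitz, and $E_j\le d$. Since $r(x)\le\|x-y\|+r(y)$, the Cauchy–Schwarz inequality gives

$$r(x)\le(1+1/h)^{1/2}E_1(x)\le\big(5/(4\omega)\big)^{1/2}E_1(x).\tag{1}$$

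Going back one iteration will replace $E_j$ by $E_{j+1}$ and gain a factor less than one. We pass to $d$ only after about $M$ iterations.

## 3. The Method

THE METHOD.

*Step 0.* Choose $x^1\in R^n$ and $\omega\in(0,1]$, and set $k:=1$.

*Step 1.* Set $z^k:=x^k+\lambda_kc$. Find $u^k\in U$ such that
$$v_k:=(a(u^k)^Tz^k-b(u^k))^+\ge r(z^k)-\epsilon_k .$$

*Step 2.* Set $a_k:=a(u^k)$ and $x^{k+1}:=z^k-\omega v_ka_k$. Increase $k$ by one and return to Step 1. □

For unit normals and $\omega=1$, every run of Hu's method has this form, since its refinement step only decreases $\epsilon_k$. We state all bounds at the trial points $z^k$. Note that $|r(x^k)-r(z^k)|\le\lambda_k$.

If $v_k>0$, then $a_k^T(z^k-y)\ge v_k-r(y)$ for every $y$. Expanding a square gives the following fact.

FACT 1. For every $y\in R^n$, feasible or not,
$$\|x^{k+1}-y\|^2\le\|z^k-y\|^2-\omega(2-\omega)v_k^2+2\omega v_k\,r(y).$$

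We first record a version of Hu's distance estimate.

LEMMA 1. *For all $k$, $d(x^{k+1})\le(1-\frac1{2M})\,d(z^k)+\epsilon_k$.*

*Proof.* We may assume that $d=d(z^k)>0$. Fact 1 gives $d(x^{k+1})^2\le d^2-\omega v_k^2$, so $d(x^{k+1})\le d-\omega v_k^2/(2d)$. By Condition A, $v_k\ge(d/\tau-\epsilon_k)^+$, and hence $v_k^2\ge d^2/\tau^2-2d\epsilon_k/\tau$. Substituting this proves the lemma. □

LEMMA 2. *For all $j,k\ge1$,*
$$E_j(x^{k+1})\le\Big(1-\frac{\mu}{j+1}\Big)E_{j+1}(z^k)+\frac{\epsilon_k}2 .$$

*Proof.* Put $v=v_k$ and $\theta=\mu/(j+1)$, so that $(j+1)h\theta=\omega$. Let $y$ attain $E_{j+1}(z^k)$, and let $y'=(1-\theta)y+\theta z^k$. By convexity,
$$r(y')\le\sigma+\theta v,\qquad\text{where }\sigma=(1-\theta)r(y)+\theta\epsilon_k .$$
Fact 1, applied to $y'$, gives
$$E_j(x^{k+1})^2\le(1-\theta)^2\|z^k-y\|^2+jh(\sigma+\theta v)^2+2\omega v(\sigma+\theta v)-\omega(2-\omega)v^2 .$$
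Comparing the coefficients of $\sigma^2$, $\sigma v$ and $v^2$ shows that the last three terms add up to
$$(j+1)h\sigma^2-h\big(\sigma-(2\mu-\theta)v\big)^2-\omega\theta v^2\le(j+1)h\sigma^2 .$$
By the triangle inequality in $R^2$,
$$E_j(x^{k+1})\le(1-\theta)E_{j+1}(z^k)+\theta\sqrt{(j+1)h}\;\epsilon_k .$$
The coefficient of $\epsilon_k$ equals $\omega/\sqrt{(j+1)h}$. This is at most $1/2$ because $h\ge2\omega$. □

THEOREM 1.

*(a) If $x^1\in S$ and $\lambda_k,\epsilon_k\le\lambda$ for all $k$, then $r(z^k)\le13R\lambda$ for all $k$.*

*(b) If $x^1$ is arbitrary, $\lambda_{k+1}/\lambda_k\to1$, and $\epsilon_k\le\lambda_k$ for all large $k$, then $\limsup_k r(z^k)/\lambda_k\le13R$.*

*Proof.* (a) We have $d(z^1)\le\lambda$. Lemma 1 gives $d(z^{k+1})\le(1-\frac1{2M})d(z^k)+2\lambda$. Hence
$$d(z^k)\le4M\lambda\quad\text{for all }k.\tag{2}$$
Let $Q_i=\prod_{j=1}^i(1-\frac\mu{j+1})$, with $Q_0=1$. Since $1-\frac\mu{j+1}\le(\frac{j+1}{j+2})^\mu$ and $\mu\le1/2$, we have $Q_i\le\sqrt2\,(i+2)^{-\mu}$. Applying Lemma 2 and the Lipschitz property $m$ times, where $m<k$, we obtain
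$$E_1(z^k)\le\tfrac32\lambda\sum_{i=0}^{m-1}Q_i+Q_m\,d(z^{k-m}).\tag{3}$$

Take $m=\min\{\lfloor M\rfloor,k-1\}$. The first term of (3) is at most $3\sqrt2M^{1-\mu}\lambda$. The second is at most $4\sqrt2M^{1-\mu}\lambda$, by (2) if $m=\lfloor M\rfloor$, and by $d(z^1)\le\lambda$ otherwise. Now (1) gives
$$r(z^k)\le7\sqrt{5/2}\;\omega^{-1/2}M^{1-\mu}\lambda=7\sqrt{5/2}\;\omega^{-\omega/4}R\lambda\le13R\lambda,$$
since $\omega^{-\omega/4}\le e^{1/(4e)}<1.1$.

(b) Dividing the recursion for $d(z^{k+1})$ by $\lambda_{k+1}$ gives $\limsup d(z^k)/\lambda_k\le4M$. Use (3) with $m=\lfloor M\rfloor$. All step lengths and errors in this window are at most $(1+o(1))\lambda_k$. □

For $\omega=1$ the bound is $13\tau^{3/2}\lambda$. For $\tau\ge e^2$, the quantity $R$ is smallest at $\omega=2/\ln\tau$, where the bound is less than $18\tau\lambda\ln\tau$.

The next theorem shows that the factor $\tau^{\omega/2}$ requires obtuse angles. It applies in particular when all coefficients $a(u)$ are nonnegative.

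THEOREM 2. *In the setting of Theorem 1(a), suppose that the normals are unit vectors and that $a(u)^Ta(u')\ge0$ for all $u,u'\in U$. Then $r(z^k)<18\tau\lambda/\omega$ for all $k$.*

*Proof.* Write $r_k=r(z^k)$. Suppose that $r_T=\rho=K\tau\lambda/\omega$ with $K\ge18$. Since $r_1\le\lambda$, there is a last index $T-L$ before $T$ with $r_{T-L}\le\rho/2$.

For $T-L<j\le T$ we have $v_j\ge\rho/2-\lambda\ge\rho/3$. By Fact 1 and (2),
$$d(z^{j+1})^2\le d(z^j)^2-\omega\rho^2/9+9M\lambda^2\le d(z^j)^2-K^2M\lambda^2/12 .$$
Summing over $j$ and using (2) again gives $L\le192M/K^2$.

Choose $s$ with $T-L\le s<T$ to maximize $(\rho-r_s)/\sqrt{T-s}$. Call the maximum $\kappa$, and put $l=T-s$. Then $\rho\le2\kappa\sqrt L$. Also $r_t-r_s\ge\kappa(\sqrt l-\sqrt{T-t})$ for $s<t\le T$, so
$$\sum_{t=s+1}^T(r_t-r_s)\ge\kappa\,l^{3/2}/3.\tag{4}$$
On the other hand,
$$r_t-r_s\le\lambda+a_t^T(z^t-z^s)=\lambda+\Big(\sum_{j=s+1}^t\lambda_j\Big)a_t^Tc-\omega\sum_{j=s}^{t-1}v_j\,a_t^Ta_j .$$

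Let $X=\|\sum_{t=s+1}^Ta_t\|$. Since all inner products are nonnegative, $X=\sqrt l+Y$ with $Y\ge0$. For the same reason, any combination of these $a_t$ with coefficients in $[0,l\lambda]$ has norm at most $l\lambda X$. The sum in (4) is therefore at most
$$l\lambda+l\lambda X-\frac{\omega\rho}6(X^2-l)\le2\lambda l^{3/2}+l\lambda Y-\frac{\omega\rho}6Y^2\le2\lambda l^{3/2}+\frac{3\lambda^2l^2}{2\omega\rho}.$$
Together with (4), this gives
$$\rho\le2\kappa\sqrt L\le12\lambda\sqrt L+9\lambda^2L/(\omega\rho).$$
The bound on $L$ turns this into $K\le167/K+1728/K^3$, which is false for $K\ge18$. □

## 4. An Averaged Method

We can remove the extra factor for every system by storing one more vector. In this section the subproblems are solved exactly, and we allow the objective direction to vary.

Let $\|c_k\|\le1$, $\theta=1/(1+\tau^2)$, $z^0\in S$ and $z^1=z^0+\lambda c_1$. Write $r_k=r(z^k)$. When $r_k>0$, let $a_k$ be the normal of a constraint attaining $r_k$; otherwise let $a_k=0$. Define
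$$z^{k+1}=z^k+(1-\theta)(z^k-z^{k-1})+\theta(\lambda c_{k+1}-r_ka_k).\tag{5}$$
If $c_k=c$ for all $k$, then (5) is equivalent to
$$z^{k+1}=z^k+\lambda c-\sum_{j=1}^k\theta(1-\theta)^{k-j}r_ja_j .$$
Thus the projection step is replaced by a moving average of such steps.

THEOREM 3. *The sequence (5) satisfies $r(z^k)\le30\tau\lambda$ for all $k$. Moreover, for all $p\in S$ and $T\ge1$,*
$$\sum_{k=1}^Tc_{k+1}^T(p-z^k)\le\frac{\|z^0+\lambda c_1/\theta-p\|^2}{2\lambda}+53\tau^2\lambda T .$$

*Proof.* Put $m^k=\tau^2(z^k-z^{k-1})$ and $y^k=z^k+m^k$. Then (5) gives
$$y^{k+1}=y^k-r_ka_k+\lambda c_{k+1},\qquad m^{k+1}=(1-\theta)(m^k-r_ka_k+\lambda c_{k+1}).$$
Let $\Delta_k=\tau^2(r_k^2-r_{k-1}^2)$. We have $2r_ka_k^Tm^k\ge2\tau^2r_k(r_k-r_{k-1})\ge\Delta_k$. Hence, for $p\in S$,
$$\|m^k-r_ka_k\|^2\le\|m^k\|^2+r_k^2-\Delta_k,\tag{6}$$
$$\|y^k-r_ka_k-p\|^2\le\|y^k-p\|^2-r_k^2-\Delta_k.\tag{7}$$

Define $\Phi_k=2d(y^k)^2+\|m^k\|^2+3\tau^2r_{k-1}^2$, and put
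$$X=\|m^k-r_ka_k\|,\quad Y=d(y^k-r_ka_k),\quad Z=\tau r_k,\quad\Psi=2Y^2+(1-\theta)^2X^2+3Z^2 .$$
By (6) and (7), $2Y^2+X^2+3Z^2\le\Phi_k-r_k^2$, and so $\Psi\le\Phi_k-\theta(X^2+Z^2)$. Condition A gives $Y\le X+Z$, so $\Psi\le7(X^2+Z^2)$. Thus $(1+\theta/7)\Psi\le\Phi_k$. Since $\theta\le1/2$,
$$\sqrt{\Phi_{k+1}}\le\sqrt\Psi+\sqrt3\,\lambda\le(1-\theta/15)\sqrt{\Phi_k}+\sqrt3\,\lambda .$$
Also $\sqrt{\Phi_1}\le\sqrt3\lambda/\theta$. By induction, $\sqrt{\Phi_k}\le15\sqrt3\lambda/\theta\le30\sqrt3\,\tau^2\lambda$. This gives $r_k\le30\tau\lambda$ and $\|m^k\|\le52\tau^2\lambda$.

Finally, (7) and $2\lambda r_k-r_k^2\le\lambda^2$ imply
$$\|y^{k+1}-p\|^2\le\|y^k-p\|^2-\Delta_k+2\lambda^2-2\lambda c_{k+1}^T(p-y^k).$$
Sum over $k$, note that $\sum_{k\le T}\Delta_k\ge0$, and replace $y^k$ by $z^k$ using the bound on $m^k$. □

Now suppose that a convex 1-Lipschitz loss $f_k$ is revealed after $z^k$ is played, for $k=1,\dots,T$.

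COROLLARY 1. *Given $D>0$, put $\lambda=D/(13\tau\sqrt T)$. Suppose that the system with $b(u)$ replaced by $b(u)-30\tau\lambda$ has a feasible point $z^0$ and satisfies Condition A. Apply (5) to that system, with $c_1=0$ and $-c_{k+1}\in\partial f_k(z^k)$. Then every $z^k$ lies in $S$, and*
$$\sum_{k=1}^T\big(f_k(z^k)-f_k(p)\big)\le13D\tau\sqrt T\quad\text{for all }p\in S\text{ with }\|p-z^0\|\le D .$$

*Proof.* Feasibility follows from Theorem 3. The projection $p'$ of $p$ on the tightened region satisfies $\|p'-z^0\|\le D$ and $\|p'-p\|\le30\tau^2\lambda$. By convexity and Theorem 3, the sum is at most $D^2/(2\lambda)+83\tau^2\lambda T\le13D\tau\sqrt T$. □

A convex 1-Lipschitz constraint is equivalent to the system of its linearizations. For such a constraint, (5) needs only its value and one subgradient at the point played.

## 5. Worst-Case Examples

In this section $\tau\ge2$ and $N=\lceil M/3\rceil$. The subproblems are solved exactly, and ties are broken in favour of the constraint listed first. Put $\gamma_j=1/(4(N+1-j))$ for $0\le j\le N$.

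LEMMA 3. *There are linearly independent unit vectors $g_0,\dots,g_N\in R^{N+1}$ with $g_i^Tg_j=-\gamma_j$ for all $i>j$.*

*Proof.* Let $e_0,\dots,e_N$ be orthonormal. Starting from $m_0=0$, define
$$\beta_j=\|m_j\|^2,\qquad g_j=m_j+\sqrt{1-\beta_j}\,e_j,\qquad m_{j+1}=m_j-\frac{\beta_j+\gamma_j}{\sqrt{1-\beta_j}}\,e_j .$$
If $j<N$ and $\beta_j\le\gamma_j$, then $\beta_{j+1}\le\gamma_j+4\gamma_j^2/(1-4\gamma_j)=\gamma_{j+1}$. So $\beta_j\le1/4$ for all $j\le N$, and the $g_j$ form a nonsingular triangular system. For $i>j$ we have $g_i^Tg_j=\beta_j-(\beta_j+\gamma_j)$. □

LEMMA 4. *Let $P^Tc=1/\tau$ and $B=\|P\|^2\le5/(4\tau^2)$. Suppose that the constraints have normals $P+\sqrt{1-B}\,g$, with every $g$ orthogonal to $P$ and $c$. Here $g$ runs through $g_0,\dots,g_N$, possibly followed by unit vectors orthogonal to all the $g_j$. If all constraints have the same positive value at $z^K$, then*
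$$r(z^{K+N})\ge\frac R{12}\,\min_{K<k\le K+N}\lambda_k .$$

*Proof.* We claim that at $z^{K+j}$ the constraints $j,\dots,N$ share the largest value $\rho_j>0$, while those before $j$ have strictly smaller values. This holds for $j=0$.

If the claim holds for some $j<N$, then constraint $j$ is selected. The inner product of its normal with that of constraint $i$ is:

- $B-(1-B)\gamma_j$ for $j<i\le N$;
- $B-(1-B)\gamma_i$ for $i<j$;
- $1$ for $i=j$;
- $B$ for the additional constraints.

The first of these is strictly the smallest, and the step along $c$ raises all values equally. So the claim holds for $j+1$, with
$$\rho_{j+1}=\big[1+\omega\gamma_j-\omega B(1+\gamma_j)\big]\rho_j+\lambda_{K+j+1}/\tau .\tag{8}$$
As $\gamma_j\le1/8$, the bracket is at least
$$\Big(1-\frac3{2M}\Big)(1+\omega\gamma_j)\ge\Big(1-\frac3{2M}\Big)\Big(\frac{N+2-j}{N+1-j}\Big)^{\omega/4}.$$
Bernoulli's inequality gives $(1-\frac3{2M})^{N-1}\ge\frac12$. If $\lambda$ denotes the minimum in the statement, then
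$$\rho_N\ge\frac\lambda{2\tau}\sum_{i=1}^N\Big(\frac{N+2-i}2\Big)^{\omega/4}\ge\frac{2^{3/4}}5\,\frac{\lambda N^{1+\omega/4}}\tau\ge\frac{2^{3/4}}{5\cdot3^{5/4}}\,R\lambda\ge\frac{R\lambda}{12}.\qquad\square$$

THEOREM 4. *For every $\tau\ge2$ and $\omega\in(0,1]$ there is a finite system in $R^{N+2}$, with unit normals and satisfying Condition A, with the following property. Started at the feasible point $x^1=0$ with $\lambda_k=\lambda$, the method gives $r(z^{N+1})\ge R\lambda/12$.*

*Proof.* Apply Lemma 4 with $P=c/\tau$, zero right-hand sides and $K=1$. Condition A holds because every normal has inner product $1/\tau$ with $c$. □

We next show that Theorem 1(b) is sharp as well. This requires infinitely many copies of the example in a space of fixed dimension, none of which interferes with another. We use the following step lengths.

CONDITION C. The sequence $\lambda_k>0$ is eventually nonincreasing, $\lambda_{k+1}/\lambda_k\to1$, $\sum\lambda_k=\infty$, and $\sum\lambda_k/\sqrt k<\infty$.

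This holds if, for large $k$, either $\lambda_k=(\ln k)^\gamma/k$ with $\gamma\ge0$, or $\lambda_k=k^{-\alpha}$ with $1/2<\alpha\le1$.

THEOREM 5. *Let $\tau\ge2$ and $\omega\in(0,1]$, and let $\{\lambda_k\}$ satisfy Condition C. There is a program (SIP) in $R^{2N+6}$, with countably many constraints, unit normals and bounded right-hand sides, that satisfies Condition A and has the following property. The sequence generated from $x^1=0$ converges to an optimal solution, and*
$$\limsup_{k\to\infty}r(z^k)/\lambda_k\ge R/12 .$$

*Proof.* Write $x=(\xi,t,w_0,w_1)$, where $\xi,t\in R$ and $w_0,w_1\in R^{N+2}$, and let $c^Tx=\xi$. Place $g_0,\dots,g_N$ in the first $N+1$ coordinates of $R^{N+2}$. Let $g_{N+1}=-g_{N+2}$ be the last coordinate vector. Then $F(W)=\max_jg_j^TW$ is nonnegative.

*Construction.* For $p\ge1$ put $\psi_p=2^{-p}$ and $\sigma_p=(1-(1+\psi_p^2)/\tau^2)^{1/2}>1/2$. Group $p$ consists of the constraints
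$$f_{p,j}(x)=\ell_p(x)+\sigma_p\,g_j^T(w_{p\bmod2}-\bar w_p)\le0,\qquad0\le j\le N+2,$$
where $\ell_p(x)=(\xi-\psi_pt)/\tau-b_p$. The constraints are listed in the lexicographic order of $(p,j)$.

We define a sequence in stages. Stage $p$ consists of the iterations $K_p\le k<K_{p+1}$, during which the method is applied to group $p$ alone. Start with $K_1=1$ and $b_1=0$. Let $t_p$ and $\bar w_p$ be the components $t$ and $w_{p\bmod2}$ of $z^{K_p}$. Put $A_p=\lambda_{K_p}$ and $A_0=A_1$. For a large constant $H$, define $b_{p+1}$ by
$$\ell_{p+1}-\ell_p=\delta_p(t):=\psi_{p+1}(t-t_p)/\tau-HA_{p-1}.\tag{9}$$
Let $K_{p+1}$ be the first $k>K_p$ with $\ell_{p+1}(z^k)>\max_jf_{p,j}(z^k)^+$.

Below, $C$ denotes constants independent of $p$, $k$ and $H$. Condition C gives $\lambda_j\le C\lambda_k$ for $j\ge k$.

*Estimates within a stage.* Let $W=w_{p\bmod2}-\bar w_p$. During stage $p$ we have $v_k=(\ell_p(z^k)+\sigma_pF(W))^+$. The other block of $w$ stays fixed, and $t$ increases by $\omega v_k\psi_p/\tau$ at iteration $k$. For $q\in\{p,p+1\}$,
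$$\ell_q(z^{k+1})=\ell_q(z^k)-(1+\psi_p\psi_q)v_k/M+\lambda_{k+1}/\tau,\qquad v_k\ge\ell_q(z^k)^+.\tag{10}$$

Define $\eta_1=\lambda_1/\tau$ and $\eta_{k+1}=(1-1/M)\eta_k+\lambda_{k+1}/\tau$. Since $\lambda_{k+1}/\lambda_k\to1$, we have $\eta_k\le C\lambda_k$. Also $\ell_{p+1}<\ell_p$ at $z^{K_p}$. Induction using (10) therefore shows that $\ell_p(z^k),\ell_{p+1}(z^k)\le\eta_k$ for $K_p\le k\le K_{p+1}$. In particular $\ell_p(z^k)\le L_p$ for these $k$, where $L_p=CA_p$.

Split $W=(W',\zeta)$, where $\zeta$ is the last coordinate. We bound $W'$ by the usual perceptron argument. A step with $j\le N$ increases $\|W'\|^2$ by at most $\omega v_k(v_k-2\sigma_pF(W))\le\omega v_kL_p$. Hence $\|W'\|^2\le L_pV$, where $V$ is the sum of $\omega v_k$ over such steps so far in the stage. By linear independence, there is a vector $\hat g$ with $\hat g^Tg_j=1$ for all $j\le N$. Then $\sigma_pV=-\hat g^TW'$, and so $\|W'\|\le2\|\hat g\|L_p$.

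A step with $j>N$ moves $\zeta$ towards zero, and possibly past it, by at most $L_p+|\zeta|$. Thus $|\zeta|\le L_p$.

Finally, $\ell_p$ is positive at $z^{K_p}$. It increases when $v_k=0$, and (10) gives $\ell_p(z^{k+1})\ge-\sigma_pF(W)$ when $v_k>0$. Altogether,
$$\|W\|\le CA_p,\qquad|\ell_p(z^k)|\le CA_p,\qquad v_k\le CA_p\tag{11}$$
during stage $p$. The first two bounds also hold at $k=K_{p+1}$.

*Length of a stage.* If stage $p$ never ended, then (10), (11) and $\sum\lambda_k=\infty$ would give $\sum v_k=\infty$. Then $t$ and $\ell_{p+1}(z^k)$ would tend to infinity, contradicting $\ell_{p+1}(z^k)\le v_k$. So $K_{p+1}$ is finite.

Each iteration raises $\delta_p(t)$ by at most $C4^{-p}A_p$. During the stage, $\delta_p(t)\le v_k-\ell_p(z^k)\le CA_p$. Together with the definition of $K_{p+1}$, this gives
$$\delta_p(t_p)=-HA_{p-1},\qquad0<\delta_p(t_{p+1})\le CA_p.\tag{12}$$
For large $H$ it follows that $K_{p+1}-K_p\ge4^pN$.

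*The other groups do not interfere.* Fix $k$ in stage $p$, and evaluate all functions at $z^k$. Recall that $t$ never decreases.

(i) For $q=p+1$ we have $f_{q,j}=\ell_{p+1}\le v_k$.

(ii) For $q\ge p+2$, (9) gives $\ell_q-\ell_{p+1}\le-H\sum_{i=p}^{q-2}A_i$. Stage $q-1$ does not move the block of group $q$, so (11) gives $\|w_{q\bmod2}-\bar w_q\|\le C\sum_{i=p}^{q-2}A_i$. For large $H$, therefore, $f_{q,j}\le\ell_{p+1}\le v_k$.

(iii) For $q=p-1$, the difference $f_{q,j}-\ell_p$ is negative at $z^{K_p}$ and does not increase during stage $p$.

(iv) For $q\le p-2$, note that $\delta_i$ has twice the slope of $\delta_{i+1}$. By (12), $\delta_{p-1}(t)>0$, and $\delta_i(t)\ge\delta_i(t_{i+2})>2HA_i$ for $i\le p-2$. Hence $\ell_p-\ell_q>2H\sum_{i=q}^{p-2}A_i$. Also $\|w_{q\bmod2}-\bar w_q\|\le C\sum_{i=q}^{p-2}A_i$, since $A_{p-1},A_p\le CA_{p-2}$. For large $H$ we get $f_{q,j}<\ell_p$.

Thus $r(z^k)=v_k$ for the full system. When $v_k>0$, the first most violated constraint is the one selected from group $p$. So our sequence is the one that the method generates on the full system. Lemma 4 applies at every $K=K_p$, and the assertion about $\limsup$ follows.

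*Convergence.* Since $K_p\ge4^{p-1}$, we have $\sum2^pA_p\le C\sum\lambda_k/\sqrt k<\infty$. By (12), $t_{p+1}-t_p=O(2^pA_{p-1})$, so $t$ converges. By (9), $b_p$ converges. By (11), so do $w_0$, $w_1$ and $\xi=\tau(\ell_p+b_p)+\psi_pt$. In particular the right-hand sides are bounded. Condition A holds because every normal has inner product $1/\tau$ with $c$.

The common limit $x^*$ of $x^k$ and $z^k$ is feasible because $v_k\to0$. Suppose that some $y\in S$ had $c^T(y-x^*)=\varepsilon>0$. Fact 1 would then give $\|z^{k+1}-y\|^2\le\|z^k-y\|^2-\varepsilon\lambda_{k+1}$ for all large $k$, which contradicts $\sum\lambda_k=\infty$. Hence $x^*$ is optimal. □

Two simpler examples complete the picture.

EXAMPLE 1. Let $n=\lfloor\tau^2\rfloor$ and $c=(1,\dots,1)/\sqrt n$, and take the constraints $x_i\le0$. Condition A holds. Consider any method with $z^1=\lambda c$ that finds one normal $a_k$ per iteration and satisfies
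$$z^{k+1}-z^k-\lambda c\in\operatorname{span}\{a_1,\dots,a_k\}.$$
Some coordinate of $z^n$ has never been corrected, so $r(z^n)\ge\sqrt n\,\lambda\ge\tau\lambda/\sqrt2$. Hence the order $\tau\lambda$ in Theorem 3 is optimal among all such methods. The same example shows that Theorem 2 has the right order for $\omega=1$.

EXAMPLE 2. Hu's method projects exactly whatever the lengths of the normals. If these lengths differ, the order $\tau^2\lambda$ can be attained.

Let $\tau\ge3$, $\omega=1$ and $\sigma=(1-\tau^{-2})^{1/2}$, and let $c,e_0,\dots,e_N,e_*$ be orthonormal. Define $\rho_0=\lambda/\tau$ and $\rho_{j+1}=(1-\tau^{-2})\rho_j+\lambda/\tau$. This sequence increases, and $\rho_N\ge N\lambda/(2\tau)\ge\tau\lambda/6$. Take the constraints
$$(c/\tau+\sigma e_j)^Tx\le0\ \ (0\le j\le N),\qquad(c/\tau-\sigma e_*)^Tx\le0,\qquad\tfrac2\tau(c+e_*)^Tx\le\rho_{N-1}.$$
They satisfy Condition A.

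From $x^1=0$ with $\lambda_k=\lambda$, the method selects constraints $0,\dots,N-1$ with violations $\rho_0,\dots,\rho_{N-1}$. It then selects the last constraint, with violation $v=2\rho_N-\rho_{N-1}$, and the projection subtracts $\frac{v\tau}4(c+e_*)$. The second last constraint is now violated by
$$\rho_N-v/4+\sigma v\tau/4\ge\sigma\tau\rho_N/4\ge\tau^2\lambda/26 .$$

Table I collects the worst-case orders of $\sup_kr(z^k)/\lambda$ for constant steps, a feasible start, exact subproblem solutions and unrestricted dimension.

TABLE I.

| Method and constraints | Order |
|---|---|
| Hu's method, normals of length at most 1 | $\tau^2$ |
| Hu's method, unit normals | $\tau^{3/2}$ |
| Damping $\omega\in(0,1]$, unit normals | $\tau^{1+\omega/2}/\omega$ |
| Best constant damping, unit normals | $\tau\ln\tau$ |
| Hu's method, unit normals without obtuse angles | $\tau$ |
| Averaged method (5) | $\tau$ |
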